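# Fixed Probability Guarantees in Repeated Games: Cantor and Minkowski Curves from Finitely Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

Delgosha, Gohari and Akbarpour found the payoff that a player of a zero-sum repeated game with incomplete information can guarantee with probability tending to one. We ask how this payoff grows when an uninformed player, facing an informed opponent, accepts a fixed failure probability $\epsilon$. The analogy with mixed channels suggests a finite staircase, obtained by giving up a set of states. We show that this is correct for two states, and for three states when $\epsilon<1/2$. Our main result is that it fails in general. There are finite games with rational payoffs and a uniform prior in which, on an interval of values of $\epsilon$, the guaranteed payoff is linear, is a rescaled Minkowski question mark function, or jumps at every rational number. The same curves occur as $\epsilon$-capacities of finite compound arbitrarily varying channels with shared randomness and observed jamming. Consequently, neither quantity has a single-letter formula in general.

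## 1 Introduction

In a repeated game with incomplete information, nature draws one payoff table from a finite list, and this table is used at every stage. Delgosha, Gohari and Akbarpour [1] determined the average payoff that a player can guarantee with probability tending to one. To obtain it she must protect herself in every state, however unlikely.

In this paper we let her fail with a fixed probability $\epsilon$ and ask: *what is the shape of the tradeoff between payoff and risk?* One expects a staircase. She should give up a set of states of probability at most $\epsilon$ and protect the others, and there are only finitely many such sets.

A small example shows what this reasoning misses. There are three equally likely states. Bob knows the state and Alice does not. At each stage Bob names a pair of states, while Alice marks one member of each of the three pairs. Her payoff is as follows.

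| The true state is | marked in Bob's pair | unmarked in Bob's pair | outside Bob's pair |
|---|---|---|---|
| Alice's payoff | $-1$ | $1$ | $18$ |

Alice wants an average of at least $1/4$. If Bob always names the same pair, her payoffs in its two states add up to zero. So she cannot protect two states at once, and giving up two states means failing with probability $2/3$.

She can do better by waiting. During the first half of the game she alternates her marks within each pair. The state outside Bob's most frequent pair then has a surplus that cannot be lost. She now tosses a coin to decide which member of that pair to protect. She fails with probability at most $1/2$, which is not the probability of any set of states. We show that this interplay between Bob's commitments and Alice's coin tosses can continue through infinitely many scales.

**Motivation from information theory:** The $\epsilon$-capacity of a finite mixture of memoryless channels is a step function of $\epsilon$ [4]. A continuous outage curve is normally attributed to a continuous fading distribution. Our results give continuous outage curves with finitely many fading states, in the jamming model of [1].

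**Our contribution:** We first bound Alice's limiting failure probability, away from finitely many thresholds, between a fractional and an integral covering number. Both bounds are attained (Theorem 2). We then construct finite games whose failure probability, on an interval of thresholds, converges to an affine image of a prescribed curve (Theorem 3). The available curves include the identity, the Cantor function and the inverse of Minkowski's function. Theorem 4 transfers these curves to channels.

The games we construct are very large, and the continuous part that we exhibit has the probability mass of a single state. We do not determine the least number of states needed, and we do not classify all possible curves.

**Related work:** Guaranteeing a vector of payoffs, one for each state, goes back to Blackwell [2] and to Aumann and Maschler [3]. Vieille [6] connected targets at a known horizon with differential games. Cardaliaguet [7] characterized the value of differential games with asymmetric information and Lipschitz terminal payoffs. Castellon Koltun, Lehrer and Solan [8] proved a concavification formula for tail-measurable payoffs of infinite plays. These works do not describe the dependence on a payoff threshold. For a jammer who chooses one of finitely many channels once and for all, Jose and Kulkarni [5] obtain a staircase by randomizing over subsets.

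Singular functions are familiar in gambling [9], where the rules supply fresh coin tosses. Our games have no chance move after the first, and their payoffs ignore the order of the stages. Our construction borrows two ideas. The alternating splittings in Lemma 1 are modelled on those of Aumann and Hart [10] and Forges [11]. Forcing a sequence of constant velocities by linear constraints is a device from multi-mode systems [12].

**Organization:** Section 2 states the problem and Section 3 reviews the results we start from. Section 4 contains the results on games, and Section 5 the application to channels.

### 1.1 Notation

We write $\Delta(T)$ for the set of distributions on $T$, and $\phi(T)=\sum_{s\in T}\phi_s$. Inequalities between vectors are coordinatewise. A set is *down-closed* if it contains every vector lying below one of its points. A *word* is a binary string $D=d_0\dots d_{J-1}$ with $J\ge1$.

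## 2 Definition and Problem Statement

A game consists of finite sets $\mathcal S,\mathcal A,\mathcal B$, payoff tables $g_s:\mathcal A\times\mathcal B\to\mathbb R$, and a prior $p$ of full support on $\mathcal S$. The state $S\sim p$ is told to Bob only. The number $n$ of stages is known to both players. At stage $i$ they simultaneously choose $A_i$ and $B_i$, possibly at random. They observe the actions but not the payoffs. Alice receives
$$\sigma_n=\frac1n\sum_{i=1}^n g_S(A_i,B_i).$$
Given a threshold $v$, a sequence of action pairs *wins* the state $s$ if the average of $g_s$ along it is at least $v$.

**Definition 1.** The *failure probability* and the *$\epsilon$-guarantee*, for $0\le\epsilon<1$, are
$$P_n(v)=\min_\alpha\max_\beta\ \mathbb P(\sigma_n<v),\qquad v_\epsilon=\sup\{v:\ \limsup_n P_n(v)\le\epsilon\},$$
where $\alpha$ and $\beta$ range over the strategies of Alice and Bob.

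By the minimax theorem the minimum and maximum can be exchanged, so the strong and weak guarantees of [1] agree. Note that $P_n$ is nondecreasing in $v$.

## 3 Review of Results for Vanishing Risk and for Mixed Channels

Let $\mathfrak u(q)$ be the value of the matrix game $\sum_s q_sg_s$. For nonempty $T\subseteq\mathcal S$, put $\mathfrak v(T)=\min_{q\in\Delta(T)}\mathfrak u(q)$.

**Theorem 1** ([1, Theorem 2]; see also [2]). *If $v<\mathfrak v(T)$, Alice has strategies for which $\max_\beta\mathbb P(\sigma_n<v\mid S=s)\to0$ for every $s\in T$. Moreover, $v_0=\mathfrak v(\mathcal S)$.*

For a finite mixture of memoryless channels, the $\epsilon$-capacity is the largest compound capacity of a set of states of probability at least $1-\epsilon$ [4, Corollary 1]. The corresponding formula for games would be
$$v_\epsilon=\max\{\mathfrak v(T):\ p(T)\ge1-\epsilon\}.\tag{1}$$

## 4 Guaranteeing with Fixed Probability

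Call $T$ *bad* for $v$ if $\mathfrak v(T)<v$. A *cover* is a vector $\phi\in[0,1]^{\mathcal S}$ with $\phi(T)\ge1$ for every bad $T$. Let $\tau^*(v)$ be the minimum of $p\cdot\phi$ over all covers, and $\tau(v)$ the minimum over covers with entries in $\{0,1\}$.

**Theorem 2.** *(a) If $v$ is none of the numbers $\mathfrak v(T)$, then*
$$\tau^*(v)\le\liminf_n P_n(v)\le\limsup_n P_n(v)\le\tau(v).$$
*(b) Let $\mathcal C$ be a nonempty antichain of nonempty subsets of $\mathcal S$. There are two games with the following property for every prior and every $0<v<1/2$. The minimal bad sets of each game are the members of $\mathcal C$, and $P_n(v)$ tends to $\tau^*(v)$ in the first game and to $\tau(v)$ in the second.*

**Corollary 1.** *Formula (1) holds if $|\mathcal S|\le2$, if $|\mathcal S|=3$ and $\epsilon<1/2$, or if $\epsilon<\min_sp(s)$.*

To state the main result, fix a rational $\lambda\in(0,1/2]$ and one of the following pairs of maps of $[0,1]$:
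$$\text{dyadic: } f_d(w)=\frac{w+d}2\quad(d=0,1);\qquad\qquad\text{Farey: } f_0(w)=\frac w{1+w},\quad f_1(w)=\frac1{2-w}.$$
For a word $D$ of length $J$, put
$$f_D=f_{d_0}\circ\dots\circ f_{d_{J-1}},\qquad t_D=(1-\lambda)\sum_{j<J}d_j\lambda^j .$$
For fixed $J$, the intervals $f_D([0,1])$ tile $[0,1]$ in lexicographic order and have length at most $1/(J+1)$. Hence there is a unique nondecreasing function $F$ on $[0,1]$ such that
$$F(t_D)=f_D(0),\qquad F(t_D+\lambda^J)=f_D(1)\qquad\text{for all }D.$$
It is continuous and satisfies $F(1-t)=1-F(t)$. Curves of this kind were studied by de Rham [13].

**Theorem 3.** *For each such $F$ there are a game with rational payoffs and a uniform prior on $K$ states, and an integer $0<K_0<K$, such that*
$$\lim_{n\to\infty}P_n(v)=\frac{K_0+F(v)}K\qquad\text{for all }0<v<1.$$

**Example.** Write $\epsilon=(K_0+t)/K$ with $0<t<1$. Then $v_\epsilon=\sup\{v:F(v)\le t\}$, and we obtain the following curves.

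| Maps | $\lambda$ | $F$ | $v_\epsilon$ |
|---|---|---|---|
| dyadic | $1/2$ | the identity | equals $t$ |
| dyadic | $1/3$ | the Cantor function | jumps at every dyadic $t$ |
| Farey | $1/2$ | the inverse of Minkowski's $?$ | equals $?(t)$ |
| Farey | $1/3$ | a step at every rational height | jumps exactly at the rational $\epsilon$ |

**Corollary 2.** *For the games with $\lambda=1/3$, the function $\epsilon\mapsto v_\epsilon$ is not given by any finite expression built from real constants, arithmetic, logarithms, inequalities, and suprema or infima over finitely many real variables.*

*Proof.* Such an expression is definable in the real exponential field, which is o-minimal [14]. A definable function of one variable has finitely many discontinuities [15, Chapter 3]. ∎

### 4.1 Proof of Theorem 2

(a) The states outside an integral cover form a set that is not bad. Theorem 1 applied to this set gives the upper bound.

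For the lower bound, fix an optimal strategy of Alice and put $\phi^n_s=\max_\beta\mathbb P(\sigma_n<v\mid S=s)$. Bob knows the state, so $P_n(v)=p\cdot\phi^n$. Given a bad $T$, choose $q\in\Delta(T)$ with $\mathfrak u(q)<v$. Let Bob repeat an optimal mixed action of $\sum q_sg_s$, independently at each stage. By Azuma's inequality, the average of $\sum q_sg_s$ is below $v$ with probability $1-o(1)$, and then some state of $T$ is not won. Hence $\phi^n(T)\ge1-o(1)$, and every limit point of $(\phi^n)$ is a cover.

(b) In the first game, Bob chooses $T\in\mathcal C$ and Alice chooses a map $a$ with $a(T)\in T$ for all $T\in\mathcal C$. Put
$$g_s(a,T)=\begin{cases}1-|T|\,\mathbf 1[s=a(T)],&s\in T,\\ 2|\mathcal C||\mathcal S|,&s\notin T.\end{cases}$$
Members of $\mathcal C$ have $\mathfrak v\le0$, and sets containing no member have $\mathfrak v\ge1$.

Let $\phi$ be a cover. In the first half of the game, Alice advances $a(T)$ cyclically through $T$ whenever Bob plays $T$. Every state then has total payoff at least $-O(1)$. Let $T^*$ be Bob's most frequent action so far. Each state outside $T^*$ has total payoff at least $n|\mathcal S|-O(1)$, and will be won whatever happens next.

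Alice now draws $s^*\in T^*$, choosing $s$ with probability $\phi_s/\phi(T^*)\le\phi_s$. In the second half she plays a map whose values avoid $T^*\setminus\{s^*\}$, which exists because $\mathcal C$ is an antichain. Every state other than $s^*$ ends with average at least $1/2-o(1)$. Thus $P_n(v)\le p\cdot\phi$ for large $n$.

In the second game, Bob has one action. Alice chooses a set $G$ containing no member of $\mathcal C$, and receives $1$ if $s\in G$ and $-2^{|\mathcal S|}$ otherwise. The minimal bad sets are again the members of $\mathcal C$. No state outside her most frequent action is won, so $P_n(v)\ge\tau(v)$. ∎

*Proof of Corollary 1.* By Theorem 2(a), it suffices to show that $\tau^*(v)\le\epsilon$ implies $\tau(v)\le\epsilon$. If $\epsilon<\min_s p(s)$, the hypothesis forces the absence of bad sets. On at most three states, the polytope of covers has integral vertices unless the minimal bad sets are the three pairs. In that case its only fractional vertex is $(\frac12,\frac12,\frac12)$, of cost $1/2$. ∎

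### 4.2 Three lemmas

The proof of Theorem 3 uses averages of payoff tables as the coordinates of a moving point. Alice drives this point around a shrinking spiral. In each lap she displays a digit, and the threshold decides which digit sequences she can afford. During a lap with digit $d$, the players have alternating opportunities to stop, which turn a continuation value $w$ into $f_d(w)$.

We begin with the stopping prizes. They are vectors in $\mathbb R^2$, with one coordinate for each of two groups of states. Put
$$Q(w)=\{z\in\mathbb R^2:\ z_2\le0,\ z_1+z_2\le w\}.$$

**Lemma 1.** *There are $L\in\{2,4\}$ and integer vectors $a_{d,i}$ $(0\le i<L)$ and $b_{d,i}$ $(0\le i\le L)$ in $[-20,20]^2$, with $b_{d,L}=(1,0)$, such that the following hold for each digit $d$ and each $w\in[0,1]$.*

*(i) There are points $z^L=(w,0),\,z^{L-1},\dots,z^0=(f_d(w),0)$ with $z^i\le b_{d,i}$. For $i<L$, the point $z^i$ lies on the segment from $z^{i+1}$ to $a_{d,i}$.*

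*(ii) There are convex down-closed sets $Q^L=Q(w),\,Q^{L-1},\dots,Q^0=Q(f_d(w))$ with the following property for $i<L$. If $z\le b_{d,i}$, and $z$ lies below a convex combination of $a_{d,i}$ and points of $Q^{i+1}$, then $z\in Q^i$.*

*Proof.* Take a triple $(c,\kappa,\omega)$ with $\kappa\ne0$ and $0<\omega\le1$, and suppose that $\delta=w-c$ satisfies $\delta/\kappa\ge0$. Starting from $(w,0)$, make two steps.

1. Move toward $a=(c-\kappa,\omega\kappa)$ until $z_1=c$, and use $b=(c,20)$. The weight on $a$ is $\delta/(\kappa+\delta)$, and the new point is $z'=(c,\ \omega\kappa\delta/(\kappa+\delta))$.
2. Move toward $a=(c+\omega\kappa,-\omega\kappa)$ until $z_2=0$, and use $b=(20,0)$. The weight on $a$ is $\delta/(\kappa+2\delta)$, and the new point is $(w',0)$, where
$$w'=c+\frac{\omega\kappa\delta}{\kappa+2\delta}.$$

Attach to $z'$ the set $Q'=\{z:z_1\le c,\ z_1+z_2\le z_1'+z_2'\}$. In step 1, the form $\mu z_1+z_2$ is constant along the segment, where $\mu=\omega\kappa/(\kappa+\delta)\in(0,1]$. This form equals $\mu(z_1+z_2)+(1-\mu)z_2$, so that constant also bounds it on $Q(w)$. Adding $(1-\mu)z_1\le(1-\mu)c$ gives $z\in Q'$, as (ii) requires. Step 2 leads from $Q'$ to $Q(w')$ by the same argument, with the coordinates exchanged and $\mu=(\kappa+\delta)/(\kappa+2\delta)$.

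For the Farey maps, use $(0,2,1)$ when $d=0$ and $(1,-2,1)$ when $d=1$. Then $w'=f_d(w)$ and $L=2$.

For the dyadic maps, use $(d-1,18,8/9)$ followed by $(d+1,-12,1)$, so that $L=4$. The first triple has $\delta=w+1-d\in[0,2]$. The second has $\delta'=(6\delta-18)/(9+\delta)<0$. The result is $d+1+(\delta-3)/2=(w+d)/2$.

In both cases, number the steps downward from $L-1$ to $0$. ∎

Next we describe the spiral. Put
$$\rho=\tfrac32\lambda\le\tfrac34,\qquad h_d=\tfrac32(1-\lambda)(3+d),\qquad \nu=\frac{1-\rho}{L+\rho}.$$
Then $9/4\le h_0$ and $h_0+3/4\le h_1<6$. We will use the identities
$$1-\nu L=\rho(1+\nu),\qquad \tfrac32\big(3+d(1-\lambda)+\lambda t\big)-h_d=\rho(3+t).\tag{2}$$

A *position* is a point $(x,y,r,k)\in\mathbb R^4$. One may think of $k$ as the current scale and of $r$ as a reserve. *Lane $d$* is the set defined by
$$h_dk\le y\le h_dk+r/16,\qquad r\ge(3+d(1-\lambda))k.$$
Each *move* below has a velocity, a list of affine inequalities called *tests*, and a prize. A move is *legal* at the positions where all its tests hold.

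| Move | Velocity | Tests | Prize |
|---|---|---|---|
| Right$(d,i)$, $0\le i\le L$ | $(1,0,0,0)$ | lane $d$; $(i-1)k-\frac r{16}\le x\le ik+\frac r{16}$; $x\le Lk$ | $b_{d,i}$ |
| Down | $(0,-3,-2,0)$ | $x\ge Lk-\frac r{16}$ | $(20,20)$ |
| Left | $(-1,0,0,-\nu)$ | $y\le \frac r2$; $x\ge-k$ | $(20,20)$ |
| Up | $(0,1,0,0)$ | $x\le-k+\frac r{16}$ | $(20,20)$ |
| Trim | $(0,0,0,-1)$ | $x\le-k+\frac r{16}$; $k\ge1$; $r\ge3$ | $(20,20)$ |

There are also *exits*, which are *open* where their tests hold.

| Exit | Tests | Prize |
|---|---|---|
| Exit$(d,i)$, $0\le i<L$ | lane $d$; $ik-\frac r{16}\le x\le ik+\frac r{16}$ | $a_{d,i}$ |
| Home | $x\le-k+\frac r{16}$ | $(0,0)$ |

A *legal path at level $\theta\in[0,1]$* starts from
$$(-1,\ 2.1,\ 3,\ 1)+\theta\,(0,\ 0.06,\ 1,\ 0.01)\tag{3}$$
and consists of finitely many segments, each following a move that is legal all along it. Note that Down preserves $3r-2y$, that Left preserves $k-\nu x$, and that $r$ and $k$ never increase.

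**Lemma 2.** *For every word $D$ there is a legal path at level $t_D$ consisting of one Trim segment and $J$ laps. Lap $j$ consists of the segments Up, Right$(d_j,0),\dots,$ Right$(d_j,L)$, Down and Left. It lasts at most $18\rho^j$, and during it $r\ge0$ and $k\le\rho^j$. For $i<L$, Exit$(d_j,i)$ is open at the end of Right$(d_j,i)$. Home is open at the end of the path.*

*Proof.* Put $\theta_J=0$ and
$$\theta_j=d_j(1-\lambda)+\lambda\theta_{j+1},\tag{4}$$
so that $\theta_0=t_D$. Trim until $k=1$. Suppose lap $j$ begins with $x=-k$, $k=\rho^j$, $r=(3+\theta_j)k$ and $0\le y\le h_0k$.

Go Up to $y=h_{d_j}k$. This point is in lane $d_j$, by (4). Use Right$(d_j,i)$ from $x=(i-1)k$ to $x=ik$. Go Down until $y=r/2$, at which point $r=(3+\theta_{j+1})\rho^{j+1}$ by (2). Go Left until $x=-k$, at which point $k=\rho^{j+1}$ by (2). The next lap can now begin. The four directions take at most $6$, $5$, $2$ and $5$ times $\rho^j$. ∎

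The next lemma says that no legal path does better. For $0\le i\le L$, let *gate $(d,i)$* be the part of lane $d$ where $|x-(i-\frac12)k|\le k/8$.

**Lemma 3.** *Let $0\le\theta<t_D+\lambda^J$. As far as it goes, a legal path at level $\theta$ crosses gates in the order*
$$(e_0,0),\dots,(e_0,L),\ (e_1,0),\dots,(e_1,L),\ \dots$$
*up to the* last gate. *This is gate $(e_j,L)$ for the first $j$ with $e_j\ne d_j$ or $j=J-1$. Until the path leaves the last gate, the following hold.*

*(i) We have $e_j\le d_j$, $k\ge\rho^J$ and $r<4k$.*

*(ii) In gate $(d,i)$, the only legal move is Right$(d,i)$, and no exit is open.*

*(iii) Between gates $(d,i)$ and $(d,i+1)$, only Exit$(d,i)$ can be open. Before the first gate and between laps, only Home can be open.*

*Proof.* Define $\theta_j\le1$ by (4), now with $\theta_J=1$, so that $\theta<\theta_0$. Call a position *$j$-ready* if
$$y>r/2,\qquad x<-5k/8,\qquad k\ge\rho^j,\qquad r<(3+\theta_j)\rho^j .$$
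The starting point is $0$-ready. The last two inequalities give $r<4k$. Whenever $r<4k$, we have $r/16<k/4$, the lanes are disjoint, and $y>r/2$ in each lane.

*Crossing the gates.* At a $j$-ready position, Down and Left are illegal. So is Trim when $j\ge1$, because then $r<4\rho\le3$. The other moves preserve readiness until $x=-5k/8$. This value can be reached only by a Right move, and hence in some lane $e_j$. The lane's test on $r$ gives $\theta_j>e_j(1-\lambda)$. If $d_j=0$, then $\theta_j\le\lambda\le1-\lambda$, so $e_j=0$.

While $-3k/4\le x\le(L-\frac14)k$, only Right moves of this lane are legal. So $y,r,k$ keep constant values $\bar y,\bar r,\bar k$, and the gates are crossed in order. Statements (ii) and (iii) for this stretch follow from $r/16<k/4$.

*Returning.* Suppose $e_j=d_j$ and $j<J-1$. From gate $(e_j,L)$ until the first Left move, only Right and Down are possible. No gate is entered and no exit is open. When Left begins we have $x\le L\bar k$ and $y\le r/2$. Since $3r-2y$ is unchanged, (2) gives
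$$r\le\tfrac32\bar r-\bar y\le\tfrac32\bar r-h_{d_j}\bar k<(3+\theta_{j+1})\rho^{j+1}.$$

From then until the next Right move, Trim is illegal, $k-\nu x$ is constant, and $x\ge-k$. Hence $(1+\nu)k\ge(1-\nu L)\bar k$, that is, $k\ge\rho\bar k\ge\rho^{j+1}$. Before the first Up move of this stretch we have $y\le r/2$, so the position is in no lane. From that move on we have $x<-3k/4$. Thus no gate is entered and only Home can be open. The next Right move starts in a lane, and therefore at a $(j+1)$-ready position. ∎

### 4.3 The game

The average payoff does not record the order of the stages, so the players themselves must enforce legality. We let Bob block moves, and we let Alice claim a prize if he blocks a legal one.

**Registers.** Add to the position a counter $N_m$ for each move $m$, and a counter $H$. At level $\theta$ the position starts at (3), and the counters start at $N_m=-\theta/100$ and $H=\theta/100$. Call this register vector $\zeta^\theta$.

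At each stage Alice *tries* a move, *erases* a counter $N_m$, or *waits*. Bob either *freezes* or names a set of *blocked* moves. The increment $\iota(a,b)$ of the registers is as follows.

- If Bob freezes, $H$ increases by $1$ and nothing else changes.
- Otherwise, trying $m$ adds the velocity of $m$ to the position if $m$ is not blocked, and adds $1$ to $N_m$ if it is. Erasing subtracts $1$ from $N_m$. Waiting does nothing.

After $t$ stages, the *registers at level $\theta$* are
$$\zeta^\theta+\frac{1000}n\sum_{i\le t}\iota(A_i,B_i).$$
Thus each stage has duration $1000/n$. The level is only a bookkeeping device and is not part of the game.

**Claims.** There are three kinds of *claims*, each with tests and a prize.

- Every exit is a claim.
- The *complaint* about $m$ has the tests of $m$ and the test $N_m\ge5k-r$. Its prize is that of $m$.
- The *protest* about $m$ has the tests of $m$, the test $H\ge1$, and the tests $N_{m'}\le0$ for all $m'\ne m$. Its prize is $(20,20)$.

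A claim is *valid* at level $\theta$ if all its tests hold after stage $n$. Write $(a_1^\pi,a_2^\pi)$ for the prize of a claim $\pi$.

Write each test as $\ell\ge0$ with $\ell$ affine. Every such $\ell$ increases strictly with the level. For the tests on positions, this follows from (3), $h_d<6$, $L\le4$ and $0.06<1/16$. For the others it is immediate. Scale each $\ell$ so that $\ell(\zeta^\theta)$ has slope $1$ in $\theta$, and define the table $g_\ell(a,b)=\ell(\zeta^1+1000\,\iota(a,b))$. For $v=1-\theta$, its average $\bar g_\ell$ satisfies
$$\bar g_\ell-v=\text{the final value of }\ell\text{ at level }\theta.\tag{5}$$

**States.** For $i=1,2$, let
$$\mathcal S_i=\{i\}\times\prod_\pi\{1,\dots,a_i^\pi+21\},$$
where the product runs over all claims. We call these states *light*, and put $\Lambda=|\mathcal S_1|+|\mathcal S_2|$. Two states of $\mathcal S_i$ are *$\pi$-adjacent* if they differ exactly in coordinate $\pi$. A *$\pi$-line* is obtained by fixing all other coordinates. It has $a_i^\pi+21$ elements.

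Alice's action has a further component $\eta\in\{-M,0,3\}^{\mathcal S_1\cup\mathcal S_2}$, where $M=6\max_{\ell,a,b}|g_\ell(a,b)|+6$. The payoff in a light state $s$ is $\eta_s$.

For each pair $s\ne s'$ in the same $\mathcal S_i$, we add *heavy* states.

- If the pair is $\pi$-adjacent, we add a state with payoff $3g_\ell-\eta_s-\eta_{s'}$ for each test $\ell$ of $\pi$.
- If the pair is not adjacent, we add a state with payoff $-\eta_s-\eta_{s'}$.

Each heavy state is included in $2\Lambda$ copies. Let $K$ be the total number of states, and take the uniform prior. All payoffs are rational.

### 4.4 Proof of Theorem 3

Fix $0<v<1$ and put $\theta=1-v$. We prove two propositions.

**Proposition 1.** *If $t_D<\theta$, then $P_n(v)\le(\Lambda-42-f_D(0))/K$ for all large $n$.*

**Proposition 2.** *Let $\theta<t_D+\lambda^J$. For all large $n$ and every strategy of Alice, Bob has a strategy with*
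$$\mathbb P(\sigma_n<v)\ge(\Lambda-42-f_D(1))/K.$$
*This strategy keeps his action constant on consecutive periods of $\lceil\sqrt n\rceil$ stages.*

To deduce the theorem, fix $J$. The last word of length $J$ with $t_D<\theta$ has $f_D(0)\ge F(\theta)-1/(J+1)$. The first word with $\theta<t_D+\lambda^J$ has $f_D(1)\le F(\theta)+1/(J+1)$. Letting $J\to\infty$ gives
$$P_n(v)\to\frac{\Lambda-42-F(1-v)}K=\frac{\Lambda-43+F(v)}K .$$
So Theorem 3 holds with $K_0=\Lambda-43$.

*Proof of Proposition 1.* Alice reads the registers at level $t_D$ and follows the path of Lemma 2, rounding each segment to a whole number of stages. On a segment with move $m$, she tries $m$ until the segment is completed, and then erases until $N_m\le0$. She stops and *settles* on a claim in the following cases.

- If $N_m\ge5k-r$, she settles on the complaint about the current move $m$.
- If $H\ge1$, she settles on the protest about $m$.
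- After completing Right$(d_j,i)$ with $i<L$, she settles on Exit$(d_j,i)$ with a probability specified below.
- At the end of the path, she settles on Home.

*Timing.* Lap $j$ has at most eight segments. On each of them, blocking and erasing take at most $10\rho^j$. So the laps take at most $\sum_j98\rho^j\le392$, up to rounding. The Trim segment, the freezes and the initial negative values of the counters add less than $20$. Hence she settles before stage $n/2$, and from then on she waits.

The position stays within $O(1/n)$ of the path. While she waits, only $H$ can change, and it can only increase. By (5), every test of her claim therefore ends with
$$\bar g_\ell\ge v+(\theta-t_D)/2\tag{6}$$
for large $n$.

*Expected prize.* Put $w_J=0$ and $w_j=f_{d_j}(w_{j+1})$. Attach to the segment Right$(d_j,i)$ the point $z^i$ of Lemma 1(i) for $w=w_{j+1}$. Attach $(w_j,0)$ to the other segments between laps $j-1$ and $j$, with the obvious meaning for $j=0$ and $j=J$.

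Alice takes Exit$(d_j,i)$ with probability equal to the weight of $a_{d_j,i}$ in $z^i$. The attached point, replaced by the prize when she exits, is then a martingale. A complaint or protest pays at least the current point in both coordinates. So her expected prize is at least $(f_D(0),0)$ in both coordinates, against every strategy of Bob.

*Collecting the prize.* In the first half of the game she plays $\eta=0$. If her claim is $\pi$, she then draws a uniformly random $\pi$-line in each $\mathcal S_i$. For $s$ on these lines, she plays $\eta_s=3$ in $\lceil vn/3\rceil$ stages and $0$ in the rest. The average of $\eta_s$ then lies in $[v,v+3/n]$, so $s$ is won. For every other $s$, she plays $\eta_s=-M$ throughout the second half.

All heavy states are won for large $n$. If both members of the pair are on her line, this follows from (6). Otherwise it follows from the choice of $M$.

Given her claim, a state of $\mathcal S_i$ is on her line with probability $(a_i^\pi+21)/|\mathcal S_i|$. Apply the bound on the expected prize to Bob's strategy in each light state, and sum over the states. Her success probability is at least $(K-\Lambda+42+f_D(0))/K$. ∎

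*Proof of Proposition 2.* For a sequence of action pairs, let $U_i$ be the largest $a_i^\pi$ among the claims valid at level $\theta$, and let $U_i=-20$ if there is none. Put $U=(U_1,U_2)$. We first show that
$$\tfrac12\#\{\text{heavy states won}\}+\#\{\text{states of }\mathcal S_i\text{ won}\}\le\tfrac12(K-\Lambda)+21+U_i.\tag{7}$$
If a heavy state is lost, so are all its $2\Lambda$ copies, and (7) follows. Otherwise, since $v>0$, the states won in $\mathcal S_i$ are pairwise adjacent, so they lie on one line. If there are at least two of them and the line is a $\pi$-line, then $3\bar g_\ell\ge3v$ for every test of $\pi$. By (5), the claim $\pi$ is valid. This proves (7).

Let Bob use a strategy $\beta_i$ in the states of $\mathcal S_i$, and one of $\beta_1,\beta_2$, chosen by a fair coin, in the heavy states. By (7), Alice succeeds with probability at most
$$\big(K-\Lambda+42+\mathbb E_{\beta_1}U_1+\mathbb E_{\beta_2}U_2\big)/K.$$
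It remains to make the sum of the two expectations at most $f_D(1)$.

*Bob's strategies.* Choose $\theta<\theta'<\theta''<t_D+\lambda^J$. During a period of $\lceil\sqrt n\rceil$ stages the registers change by $o(1)$. At the start of each period, Bob applies the following rules in order.

1. If some $N_m>0$ at level $\theta$, he freezes for the rest of the game.
2. If this is the first period to start during the current visit to a gate, at level $\theta''$, he has a *decision*. He may *halt*, which means blocking all moves for the rest of the game. At the last gate he must halt.
3. If he has neither frozen nor halted, he blocks exactly the moves that are illegal at level $\theta'$.

For large $n$, the position at level $\theta''$ follows a legal path, so Lemma 3 applies. Gates have width at least $\rho^J/4$, so none is crossed without a decision.

No protest is valid. If Bob never freezes, then $H<1$. If he freezes because $N_m>0$, then $m$ was blocked in the preceding period, and it is still illegal at level $\theta$. This invalidates the protest about $m$, while $N_m>0$ invalidates the others.

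A claim valid at level $\theta$ is also valid at level $\theta''$. Unless Bob halts, we have $N_m\le o(1)$ and $5k-r\ge\rho^J$ at level $\theta''$, so no complaint is valid. Lemma 3 now gives three bounds.

- If Bob halts at gate $(d,i)$, then $U\le b_{d,i}$.
- If he continues at gate $(d,i)$ with $i<L$ and no further decision occurs, then $U\le a_{d,i}$.
- If no decision occurs at all, or none occurs after he continues at a gate $(d,L)$, then $U\le(0,0)$.

*Backward induction.* Fix a behavioral strategy of Alice. For a history $h$ ending at a decision, let $z_1(h)$ and $z_2(h)$ be the smallest conditional expectations of $U_1$ and $U_2$ over Bob's halting rules. The two minimizations are separate.

At gate $(d,i)$ we have $z(h)\le b_{d,i}$. Except at the last gate, Bob may also continue. Then $z(h)$ lies below an average of the vectors $z(h')$ at the next decision and the final vectors $U$ of the plays with no further decision. The weights are the same in both coordinates, because Alice does not know the state.

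Put $w_J=1$ and $w_j=f_{d_j}(w_{j+1})$. We claim that $z(h)\in Q(w_j)$ at gate $(e_j,0)$.

At the last gate, $z(h)\le(1,0)$, so $z(h)\in Q(1)$. Lemma 1(ii) then gives $z(h)\in Q(f_{e_j}(1))$ at the first gate of that lap. If $e_j=d_j$, then $j=J-1$ and $f_{e_j}(1)=w_j$. Otherwise $e_j=0$ and $d_j=1$, and $f_0(1)=f_1(0)\le w_j$.

In an earlier lap we have $e_j=d_j$. The set $Q(w_{j+1})$ is convex and down-closed and contains $(0,0)$. By induction it therefore contains $z(h)$ at gate $(d_j,L)$, and Lemma 1(ii) proves the claim.

Averaging once more, up to the first decision, gives halting rules with $\mathbb E_{\beta_1}U_1+\mathbb E_{\beta_2}U_2\le w_0=f_D(1)$. ∎

## 5 An Application

We use the compound arbitrarily varying channel model of [1, Section 5]. The state $S\sim p$ is drawn once and is known to the jammer only. The jammer observes the encoder's past inputs, and the encoder observes the jammer's past inputs. The decoder observes the outputs and the jammer's inputs. Encoder and decoder share secret randomness.

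Let $C_\epsilon$ be the supremum of the rates at which the error probability, against the worst jammer, has limit superior at most $\epsilon$. The error is averaged over the state and a uniform message. The capacity $C_0$ has a single-letter formula [1, Theorem 3].

Take a game from Theorem 3, and choose $\gamma>0$ such that every $\frac12+\gamma g_s(a,b)$ lies in $(0,1)$. The encoder's input is a pair $(a,\xi)\in\mathcal A\times\{0,1\}$, and the jammer's input is $b\in\mathcal B$. The output is $Y=\xi\oplus Z$, where $Z$ is a memoryless Bernoulli noise of entropy $\frac12-\gamma g_s(a,b)$ bits.

**Theorem 4.** *For this channel, $C_\epsilon=\frac12+\gamma v_\epsilon$ whenever $K_0/K<\epsilon<(K_0+1)/K$. In particular, Corollary 2 also holds for $C_\epsilon$.*

It suffices to show that the optimal error probability at rate $R=\frac12+\gamma v$, for $0<v<1$, tends to $(K_0+F(v))/K$. Given the state and all inputs, the noise sequence has independent coordinates and entropy $n(\frac12-\gamma\sigma_n)$. By Chebyshev's inequality, minus the logarithm of its probability is within $o(n)$ of this entropy with probability $1-o(1)$, uniformly in the inputs.

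### 5.1 Converse

Take $0<v'<v$ and put $\delta=\gamma(v-v')/2$. The $\mathcal A$-components of a code define a strategy of Alice. Let the jammer answer with a strategy from Proposition 2 for the threshold $v'$. Then his input sequence takes at most $|\mathcal B|^{\lceil\sqrt n\rceil}$ values, so it carries negligible information about the message.

Call the noise sequence *unlikely* if its conditional probability is at most $2^{-n(1-R+\delta)}$. When $\sigma_n<v'$, it is unlikely with probability $1-o(1)$.

Fix the state and all randomization other than the message and the noise. Each observation of the decoder is decoded to one message. Hence the probability of correct decoding with unlikely noise is at most
$$|\mathcal B|^{\lceil\sqrt n\rceil}\,2^n\cdot2^{-nR}\cdot2^{-n(1-R+\delta)}\to0.$$
The error probability is therefore at least $\mathbb P(\sigma_n<v')-o(1)$. Letting $J\to\infty$ in Proposition 2, and then $v'\uparrow v$, gives the lower bound $(K_0+F(v))/K$.

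### 5.2 Achievability

Take $v<v'<1$ and put $\delta=\gamma(v'-v)/2$. The encoder runs an optimal strategy of Alice for the threshold $v'$ on the shared randomness, so the decoder knows her actions. The bits $\xi$ come from an independent shared codebook with uniform entries. To the jammer, the transmitted bits are only a source of random numbers. Hence $\mathbb P(\sigma_n<v')\le P_n(v')$.

The decoder looks for the unique codeword whose difference from the output has noise probability at least $2^{-n(1-R-\delta)}$ in some state. When $\sigma_n\ge v'$, the true codeword qualifies with probability $1-o(1)$. Each other codeword qualifies with probability at most $K2^{-n(R+\delta)}$. So the error probability is at most $P_n(v')+o(1)$. Letting $v'\downarrow v$ and using the continuity of $F$ completes the proof. ∎
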